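# Non-Minimum Phase Zeros of the Voltage Regulation Loop in Lossless Multi-Machine Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work considers the zeros of the loop closed by automatic voltage regulators (AVRs), from field voltage to terminal voltage. For a single undamped machine on an infinite bus, these zeros lie on the imaginary axis, and damping moves them to the left. We ask whether this remains true when the grid has finite inertia. The model is a lossless network of regulated one-axis machines, classical machines and an infinite bus, with static loads at the machine nodes and local angle differences below 90°. For one damped, regulated machine in an otherwise undamped grid, the number of non-minimum phase (NMP) zeros is exactly twice the number of grid modes in which its rotor and its terminal move in opposite directions. For any number of regulators, the loop is minimum phase for all positive inertia and damping constants if and only if the irreducible blocks of an explicit compliance matrix are diagonally symmetrizable. For a single loaded regulator, this fails as soon as two neighboring machines are out of phase. When a locally computed index is below one, it bounds the angle between the NMP zeros and the imaginary axis, and the bound is sharp to leading order.

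## 1. Introduction

Fast automatic voltage regulators (AVRs) can reduce the damping of electromechanical oscillations. Since de Mello and Concordia (1969), this has been explained by the phase lag of the field circuit and corrected with power system stabilizers (PSSs) (Kundur, 1994). On that explanation, the conflict between voltage control and rotor angle stability is a matter of controller design.

The situation is different if the loop has non-minimum phase (NMP) zeros, since these restrict every controller (Seron et al., 1997). It therefore matters whether the voltage regulation loop itself can be NMP.

Zeros of large power system models can be computed numerically (Martins et al., 1992), but analytical results are few. Björk and Johansson (2019) study a single-machine infinite bus (SMIB) model and show that the AVR creates NMP zeros in other loops, such as that from power injection to phase angle. For the loop from excitation to voltage, they find an imaginary zero pair that machine damping moves to the left. Björk et al. (2019) treat active power control between two classical machines. Aree (2008) considers limitations in excitation control caused by an unstable pole due to an intermediate load. In converter networks, Yaermaimaiti et al. (2026) characterize real NMP zeros caused by the line dynamics.

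Two results on poles are also close to this work. Ishizaki et al. (2023) show that lossless networks with constant field voltages have a symmetric synchronizing torque matrix. Dobson et al. (2001) show how two interacting modes can destabilize a power system.

The contribution of this paper is to characterize the NMP zeros of the voltage regulation loop in a lossless multi-machine model. Holding a terminal voltage constant generally breaks the symmetry of the synchronizing torques. The result can be complex NMP zeros that are independent of the field time constant, the exciter and the PSS. We count these zeros for one regulator in an undamped grid, and we determine exactly when they are absent for all inertia and damping constants.

Section 2 derives the zero dynamics and Section 3 the control limitations. Section 4 gives two examples, and Section 5 concludes. The longer proofs are in the appendices.

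## 2. Model

### 2.1 Network Model

Consider machine nodes $1,\dots,n$ and an infinite bus $0$, with voltages $V_ie^{j\theta_i}$. The lines are lossless, with susceptances $b_{ik}>0$. Nodes without injections have been eliminated, and $\mathcal N_i$ is the set of neighbors of $i$ in the reduced network. With $\theta_{ik}=\theta_i-\theta_k$, machine $i$ supplies

$$
\begin{aligned}
P_i&=P_{Li}(V_i)+\sum_{k\in\mathcal N_i}b_{ik}V_iV_k\sin\theta_{ik},\\
Q_i&=Q_{Li}(V_i)+\sum_{k\in\mathcal N_i}b_{ik}\left(V_i^2-V_iV_k\cos\theta_{ik}\right),
\end{aligned}\tag{1}
$$

where $P_{Li}$ and $Q_{Li}$ are differentiable static loads.

### 2.2 Synchronous Machine Models

Every machine obeys

$$
\dot\delta_i=\omega_i,\qquad M_i\dot\omega_i=P_{mi}-P_i-D_i\omega_i,\tag{2}
$$

with $M_i>0$, $D_i\ge0$ and constant $P_{mi}$. For a *classical* machine, node $i$ is the internal node, so $V_i$ is constant and $\theta_i=\delta_i$.

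For a *regulated* machine, node $i$ is the terminal, and we use the one-axis model (Sauer and Pai, 1998). Omitting the index and writing $\varepsilon=\delta-\theta$,

$$
\begin{gathered}
T_{do}'\dot E_q'=-E_q'-(x_d-x_d')I_d+E_f,\\
I_d=(E_q'-V\cos\varepsilon)/x_d',\qquad I_q=V\sin\varepsilon/x_q,\\
P=V(I_d\sin\varepsilon+I_q\cos\varepsilon),\qquad Q=V(I_d\cos\varepsilon-I_q\sin\varepsilon).
\end{gathered}\tag{3}
$$

The model of Björk and Johansson (2019) is the case $x_q=x_d'$. With $W=Q+V^2/x_q$, elimination of the currents gives the equivalent algebraic equations

$$
W\sin\varepsilon=P\cos\varepsilon,\qquad
E_q'=V\cos\varepsilon+\frac{x_d'}{V}(P\sin\varepsilon+Q\cos\varepsilon).\tag{4}
$$

The following is assumed throughout.

**Assumption 1.** The machine nodes form a connected graph, and at least one of them is adjacent to the infinite bus. At the operating point, $\cos\theta_{ik}>0$ on every line. Every regulated machine has $W_i>0$, $|\varepsilon_i|<\pi/2$, and $\cos(\delta_i-\theta_k)>0$ for all $k\in\mathcal N_i$.

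### 2.3 Voltage Regulation Loop

The *voltage loop* is the linearized system from the field voltages $E_f$ to the terminal voltages of the regulated machines. Let $\Delta$ denote deviation from the operating point. A number $q$ is a *zero* if there is a nonzero solution proportional to $e^{qt}$ with $\Delta V\equiv0$ and $\Delta E_f$ free. These are the invariant zeros. One of them is missing from the transfer function only if it is an uncontrollable or unobservable mode.

A zero is *NMP* if $\operatorname{Re}q>0$. The loop is *robustly minimum phase* if all its zeros have negative real part for every choice of $M_i>0$ and $D_i>0$.

### 2.4 Linearized Zero Dynamics

At the operating point, let $w_{ik}=b_{ik}V_iV_k\cos\theta_{ik}$ and $t_{ik}=\tan\theta_{ik}$. Define $n\times n$ matrices $L$ and $N$ by

$$
(L\vartheta)_i=\sum_{k\in\mathcal N_i}w_{ik}(\vartheta_i-\vartheta_k),\qquad
(N\vartheta)_i=\sum_{k\in\mathcal N_i}w_{ik}t_{ik}(\vartheta_i-\vartheta_k),
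$$

where $\vartheta_0=0$. If $\Delta V=0$, then (1) gives $\Delta P=L\Delta\theta$ and $\Delta Q=N\Delta\theta$. The matrix $L$ is a grounded Laplacian, so $R=L^{-1}$ is symmetric, positive definite and entrywise positive.

By (4), $\varepsilon_i=\arctan(P_i/W_i)$. At constant voltage, therefore,

$$
\Delta\delta_i=\Delta\theta_i+\alpha_i\Delta P_i-\beta_i\Delta Q_i,\qquad
\alpha_i=\frac{W_i}{W_i^2+P_i^2},\quad \beta_i=\frac{P_i}{W_i^2+P_i^2}.\tag{5}
$$

For classical machines we set $\alpha_i=\beta_i=0$. Then $\Delta\delta=K\Delta\theta=C\Delta P$, where

$$
K=I+\operatorname{diag}(\alpha)L-\operatorname{diag}(\beta)N,\qquad
C=KR=R+\operatorname{diag}(\alpha)-\operatorname{diag}(\beta)NR.\tag{6}
$$

We call $C$ the *compliance matrix*. The variables $\Delta E_q'$ and $\Delta E_f$ are determined by (4) and (3), and they impose no further constraint. By (2), the zeros are thus the roots of

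$$
\chi(s)=\det\big(I+Z(s)C\big),\qquad Z(s)=Ms^2+Ds,\tag{7}
$$

where $M=\operatorname{diag}(M_i)$ and $D=\operatorname{diag}(D_i)$.

For a set $S$ of machines, let $L^S$ have the rows of $K$ in $S$ and the rows of $L$ elsewhere.

**Lemma 1.** Each $L^S$ has a nonnegative inverse. The matrix $C$ is a P-matrix, that is, all its principal minors are positive. Consequently there are $2n$ zeros, and none lies in $[0,\infty)$.

*Proof.* For a regulated machine,

$$
\alpha_i-\beta_it_{ik}=\frac{\cos(\delta_i-\theta_k)}{\sqrt{W_i^2+P_i^2}\,\cos\theta_{ik}}>0 .
$$

Hence $K$ has nonpositive off-diagonal entries and $K\mathbb 1\ge\mathbb 1$. For small $\eta>0$, both $K$ and $L$ map the positive vector $\mathbb 1+\eta R\mathbb 1$ to a positive vector. So $L^S$ is a nonsingular M-matrix, and it has a positive determinant and a nonnegative inverse (Berman and Plemmons, 1994, Ch. 6).

The matrix $L^SR$ has the rows of $C$ in $S$ and unit rows elsewhere. The principal minor of $C$ on $S$ is therefore $\det L^S/\det L>0$. Expanding (7) in principal minors shows that $\chi$ has degree $2n$ and that $\chi(s)\ge1$ for $s\ge0$. ∎

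**Remark 1 (SMIB).** For $n=1$, $\chi(s)=1+C(Ms^2+Ds)$ with $C>0$. This recovers the imaginary zero pair of Björk and Johansson (2019), and its motion to the left with damping. For $n\ge2$, the last term of (6) is in general not symmetric.

## 3. Multi-Machine Control Limitations

We first recall what an NMP zero means for excitation control, and then determine when such zeros occur.

### 3.1 Influence of an NMP Zero on Voltage Control

The following is the usual argument for cheap control limitations (Seron et al., 1997). Since $K$ is invertible, general voltage deviations give $\Delta P=C^{-1}\Delta\delta+F\Delta V$ for a constant matrix $F$. Let $q$ be an NMP zero, and choose $v\ne0$ with $v^{\mathsf T}(Z(q)+C^{-1})=0$. By (2),

$$
\xi=v^{\mathsf T}\big(M\Delta\omega+(qM+D)\Delta\delta\big)
\quad\text{satisfies}\quad
\dot\xi=q\xi-v^{\mathsf T}F\Delta V .
$$

Suppose that the rotor motion is bounded and $\Delta V$ is square integrable. Then $\xi(0)=\int_0^\infty e^{-qt}v^{\mathsf T}F\Delta V\,dt$, and the Cauchy–Schwarz inequality gives

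$$
\|F^{\mathsf T}v\|^2\int_0^\infty\|\Delta V\|^2dt\ \ge\ 2\operatorname{Re}q\;|\xi(0)|^2.\tag{8}
$$

This holds for every field voltage signal. It therefore applies to any AVR, PSS or wide-area excitation controller.

### 3.2 One Regulated Machine in an Undamped Grid

Let $n\ge2$, let machine 1 be the only regulated machine, and let $D_i=0$ for $i\in o=\{2,\dots,n\}$. The *grid modes* are the free oscillations of the machines in $o$ when $P_1$ and $V_1$ are held constant. Their frequencies $\Omega_k$ and power vectors $p^k$ satisfy

$$
M_oR_{oo}\,p^k=\Omega_k^{-2}p^k .
$$

We take the $p^k$ real and orthonormal with respect to $M_o^{-1}$. In mode $k$, the terminal angle and the rotor angle of machine 1 have the amplitudes

$$
\hat\theta_k=R_{1o}p^k,\qquad \hat\delta_k=C_{1o}p^k=\hat\theta_k-\beta_1\hat Q_k,\tag{9}
$$

where $\hat Q_k$ is the amplitude of $\Delta Q_1$. Within a repeated frequency, choose the modes so that at most one has $\hat\theta_k\ne0$.

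We call a mode *reversed* if $\hat\theta_k\hat\delta_k<0$. In such a mode, the rotor has to move against its own terminal to keep the power and voltage constant.

**Theorem 1.** In this setting, for every $M_1>0$ and $D_1>0$, the number of NMP zeros, counted with multiplicity, is twice the number of reversed grid modes.

*Proof.* Let $r_k=\hat\theta_k\hat\delta_k$ and $z_1=M_1s^2+D_1s$. The rows of $C$ in $o$ are those of $R$, and $\sum_kp^k(p^k)^{\mathsf T}=M_o$. A Schur complement in (7) therefore gives

$$
\chi(s)=\big(1+z_1g(s)\big)\prod_k\Big(1+\frac{s^2}{\Omega_k^2}\Big),\qquad
g(s)=C_{11}-\sum_k\frac{r_ks^2}{1+s^2/\Omega_k^2}.\tag{10}
$$

The leading coefficient of $\chi$ is $\det M\det C>0$, so $g(\infty)>0$.

Factors with $r_k=0$ give fixed imaginary zeros. Remove them, and call the remaining polynomial $\chi_0$. The remaining frequencies are distinct.

The polynomial $\chi_0$ has no imaginary root. It is nonzero at $0$, and it is nonzero at $\pm j\Omega_k$ because $z_1r_k\neq0$. At any other imaginary point, $g$ is real and $z_1$ is not, so $1+z_1g\ne0$. Since the degree of $\chi_0$ is fixed, its number of right half-plane roots is the same for all $M_1,D_1>0$.

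We may thus take $M_1=D_1=\eta$ with $\eta$ small. By the implicit function theorem, there is one root near each $\pm j\Omega_k$, with

$$
\operatorname{Re}s=-\tfrac12\eta\,r_k\Omega_k^4+O(\eta^2).\tag{11}
$$

These roots are NMP exactly when $r_k<0$. The other two roots tend to infinity as $\eta\to0$. Since $g(s)=g(\infty)+O(s^{-2})$, they satisfy

$$
(s+\tfrac12)^2=-\frac{1}{\eta\, g(\infty)}+O(1),
$$

so their real parts tend to $-\tfrac12$. ∎

No increase in the inertia or damping of the regulated machine removes these zeros. By continuity, they also persist under small damping in the grid. The mechanism is analogous to destabilization by damping in mechanics (Ziegler, 1952).

**Remark 2 (Damper windings).** With damper windings and no stator transients, the linearized $q$-axis relation becomes $\Delta(V\sin\varepsilon)=x_q(s)\Delta I_q$, where $x_q(s)$ is rational and $x_q(0)=x_q$. This multiplies $\alpha_1$ and $\beta_1$ in (5) by a common rational factor that equals one at $s=0$. The $d$-axis windings affect only the required field voltage.

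Now multiply $M_o$ by $\eta^{-2}$, which preserves the mode shapes, and put $s=\eta s'$. In (10), $z_1=\eta D_1s'+O(\eta^2)$ and $r_k$ changes by $O(\eta)$. As in (11), $\operatorname{Re}s'=-\tfrac12\eta D_1r_k\Omega_k^4+O(\eta^2)$. So for $D_1>0$, a sufficiently slow reversed mode gives NMP zeros with damper windings as well.

### 3.3 Arbitrary Inertia and Damping

We now allow any set of regulated machines. A matrix $A$ is *symmetrizable* if $\Pi A$ is symmetric for some positive diagonal $\Pi$. The *irreducible blocks* of $C$ are its principal submatrices on the strongly connected components of the graph with arcs $i\to k$ for $C_{ik}\neq0$.

**Theorem 2.** The voltage loop is robustly minimum phase if and only if every irreducible block of $C$ is symmetrizable. Otherwise it has NMP zeros for a nonempty open set of positive inertia and damping constants.

The proof is in Appendix B. For one regulator, the condition can be read from the adjacent lines. Set $w_{10}=t_{10}=0$ if machine 1 has no line to the infinite bus.

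**Corollary 1.** Let $n\ge2$, and let machine 1 be the only regulated machine. The loop is robustly minimum phase if and only if either $P_1=0$, or $t_{1k}$ has a common value $t$ for all neighboring machines $k$ and

$$
\beta_1w_{10}(t_{10}-t)\le1.\tag{12}
$$

*Proof.* Only the first row of $C$ differs from that of $R$, which is symmetric and entrywise positive. The condition of Theorem 2 therefore says that

$$
C_{1k}=cR_{1k},\qquad k=2,\dots,n,\tag{13}
$$

for a common $c\ge0$. The value $c=0$ is the reducible case. If $P_1=0$, then $\beta_1=0$ and (13) holds with $c=1$.

Let $\beta_1\ne0$, and let $e_1$ be the first unit vector. By (6), (13) says that $e_1^{\mathsf T}\big(\beta_1N-(1-c)I\big)R=\beta_1t\,e_1^{\mathsf T}$ for some number $t$. Multiplying by $L$ gives the equivalent equation

$$
\beta_1e_1^{\mathsf T}(N-tL)=(1-c)\,e_1^{\mathsf T}.
$$

Its off-diagonal entries say that $t_{1k}=t$ for each neighboring machine. Its first entry then says that $1-c=\beta_1w_{10}(t_{10}-t)$. Thus $c\ge0$ is (12). ∎

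The same obstruction appears with several regulators.

**Corollary 2.** Let a regulated machine $m$ have two neighboring machines $i$ and $k$ at different phase angles.

(a) Fix the node voltages, and vary the outputs $(P_l,Q_l)$ of the regulated machines against their local loads. For almost all outputs allowed by Assumption 1, the loop is not robustly minimum phase.

(b) Suppose that $P_m\ne0$, that $C$ is irreducible, and that $i$ and $k$ are not adjacent and have no other common neighboring machine. Then the loop is not robustly minimum phase.

*Proof.* (a) By the calculation following (13), the ratios $(NR)_{ml}/R_{ml}$, $l\ne m$, are not all equal. Choose $a$ and $b$ with different ratios. By (6),

$$
C_{ma}C_{ab}C_{bm}-C_{mb}C_{ba}C_{am}
$$

is a polynomial in $\beta$, and it is nonzero when $\beta_m$ is the only nonzero entry. Since $(P_l,Q_l)\mapsto(\alpha_l,\beta_l)$ is a diffeomorphism, it is nonzero for almost all outputs. In that case $m$, $a$ and $b$ lie in one irreducible block, which is not symmetrizable.

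(b) If $\Pi C$ is symmetric, then so is $L\Pi CL=L\Pi K$. Only node $m$ contributes to its $(i,k)$ entry, which equals $\Pi_{mm}w_{mi}w_{mk}(\alpha_m-\beta_mt_{mk})$. Comparing with the $(k,i)$ entry gives $\beta_m(t_{mk}-t_{mi})=0$, a contradiction. ∎

### 3.4 Undamped Machines

Damping is not needed for NMP zeros. If $D=0$, the zeros are $\pm j/\sqrt\mu$, where $\mu$ runs over the eigenvalues of $MC$. By Lemma 1, NMP zeros occur exactly when some $\mu$ is not real. For two machines this means that

$$
(M_1C_{11}-M_2C_{22})^2<-4M_1M_2C_{12}C_{21},\tag{14}
$$

which requires a loading high enough to make an entry of $C$ negative. With three machines there is no such threshold, as we now show.

**Assumption 2 (Moderate loading).** For every regulated machine $i$ and every neighboring machine $k$,

$$
\beta_i\sum_{l\in\mathcal N_i}w_{il}(t_{il}-t_{ik})<1 .
$$

**Theorem 3.** Let $D=0$ and let Assumption 2 hold. Then $C$ is entrywise positive. All zeros are imaginary for every choice of inertias if and only if $C$ is symmetrizable. Otherwise there are NMP zeros for a nonempty open set of inertias, and they persist under sufficiently small damping.

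The proof, in Appendix C, constructs the inertias.

**Remark 3 (Three machines on a line).** Place three machines along a line that ends at the infinite bus, with nonzero power flowing in one direction. Let the middle machine be regulated and loaded. Assumption 2 holds at light loading. By Corollary 2(b) and Theorem 3, some inertias then give NMP zeros, however light the loading is.

### 3.5 Distance from the Imaginary Axis

The size of the effect can be bounded from local data. Define

$$
\rho=\max_{i\text{ regulated}}\ |\beta_i|\sqrt{\frac{1}{2\alpha_i}\sum_{k\in\mathcal N_i}w_{ik}t_{ik}^2}.
$$

**Theorem 4.** If $\rho<1$, then for all $M_i>0$ and $D_i\ge0$, every zero satisfies

$$
\operatorname{Re}q\le|q|\sin\big(\tfrac12\arcsin\rho\big).\tag{15}
$$

*Proof.* Let $q$ be an NMP zero. By Lemma 1 and conjugation, we may write $q=|q|e^{j(\pi/2-\psi)}$ with $0<\psi<\pi/2$. Put $z_i=M_iq^2+D_iq$, and take $p\ne0$ with $(I+Z(q)C)p=0$. Then

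$$
p^{\mathsf H}Cp=-\sum_i|p_i|^2/z_i .
$$

Each $-1/z_i$ has its argument in $[2\psi,\pi/2+\psi]$, and hence so does $p^{\mathsf H}Cp$.

Next let $\vartheta=Rp$, $\mathcal E_i=\sum_kw_{ik}|\vartheta_i-\vartheta_k|^2$, and $U=\vartheta^{\mathsf H}L\vartheta+\sum_i\alpha_i|p_i|^2>0$. The Cauchy–Schwarz inequality gives $|(N\vartheta)_i|^2\le\mathcal E_i\sum_kw_{ik}t_{ik}^2$. Therefore

$$
|\beta_i\bar p_i(N\vartheta)_i|\le\rho\sqrt{2\alpha_i\mathcal E_i}\,|p_i|\le\rho\big(\alpha_i|p_i|^2+\mathcal E_i/2\big).
$$

Since $\sum_i\mathcal E_i\le2\vartheta^{\mathsf H}L\vartheta$, summing and using (6) gives $|p^{\mathsf H}Cp-U|\le\rho U$. Thus $2\psi\le\arcsin\rho$. ∎

**Remark 4 (Sharpness).** Take a ring of $n$ identical regulated machines with load angle $\varepsilon\in(0,\pi/4)$, each supplying a local active load. Let $\theta_{i,i+1}=2\pi/n$, and choose equal line weights $w$ with $4\alpha w\sin^2(\pi/n)=1$. Without a tie to the infinite bus, the vector $\vartheta_k=e^{j2\pi k/n}$ satisfies

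$$
L\vartheta=\vartheta/\alpha,\qquad K\vartheta=2\big(1+j\tan\varepsilon+o(1)\big)\vartheta
$$

as $n\to\infty$, while $\rho\to\tan\varepsilon$. Hence $\det(L+s^2MK)$ has a root with $\psi\to\varepsilon/2$. A sufficiently weak tie changes this root arbitrarily little. The angle $\tfrac12\arctan\rho$ is thus approached, and it differs from the angle in (15) by $O(\rho^3)$.

### 3.6 Summary

Holding the terminal voltage makes the rotor angle depend on reactive power, through $\beta_i$ in (5). This term is harmless when there is only one rotor. With several rotors it can make the compliance asymmetric and produce NMP zeros, which are always complex.

For one damped regulator in an undamped grid, there is one NMP pair for each reversed mode. By (9), a mode can be reversed only if the terminal angle moves little compared with the reactive power. This is the case near the mass-weighted electrical midpoint, which Smed and Andersson (1993) identify as the most effective location for reactive power control.

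## 4. Numerical Study

The formulas are now evaluated for two systems, with all voltages at 1 p.u. and $f_{\rm nom}=50$ Hz. Machine 1 is regulated and the others are classical. All values follow in closed form from Sections 2 and 3.

### 4.1 Generator on a Transfer Line

Machine 2 sends 1 p.u. to node 1. Machine 1 adds $P_1=1$, and the total flows to the infinite bus. Take $b_{10}=2\sqrt{26}$ and $b_{12}=\sqrt5$, so that

$$
w_{10}=10,\qquad t_{10}=\tfrac15,\qquad w_{12}=2,\qquad t_{12}=-\tfrac12 .
$$

The line angles are 11.3° and 26.6°. Choose $x_q=1/(13-2\sqrt{26}-\sqrt5)\approx1.77$. Then $W_1=1$, $\alpha_1=\beta_1=\tfrac12$, Assumption 1 holds, and

$$
R=\begin{bmatrix}0.1&0.1\\0.1&0.6\end{bmatrix},\qquad
C=\begin{bmatrix}0.5&-0.25\\0.1&0.6\end{bmatrix}.
$$

1. The only grid mode is reversed. If $D_2=0$, Theorem 1 gives two NMP zeros for all positive $M_1$, $M_2$ and $D_1$.
2. Without damping, (14) gives NMP zeros for $0.68<M_1/M_2<2.12$.
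3. For $M_1=M_2=0.02$, the undamped zeros are $\pm1.24\pm j9.28$. They lie 7.6° from the imaginary axis, whereas (15) allows 14.2°.
4. Björk and Johansson (2019) quote $3/(2\pi f_{\rm nom})$ as the upper end of typical machine damping. With this damping on both machines, the NMP zeros move only to $1.00\pm j9.28$. With equal damping constants, about $15.8/(2\pi f_{\rm nom})$ is needed to remove them.

### 4.2 Generator Between Two Areas

Let machine 1 lie between a sending area 2 and a receiving area 3. The two lines have equal weights $w$ and carry $P_{\rm in}$ and $P_{\rm out}=P_{\rm in}+P_1$. Area 3 has a weak tie to the infinite bus.

In the limit of a vanishing tie, the common mode is not reversed. The inter-area mode has $\Delta\theta_2=M_3$ and $\Delta\theta_3=-M_2$, up to scale, so

$$
\hat\theta=\tfrac12(M_3-M_2),\qquad \hat Q=\tfrac12(P_{\rm in}+P_{\rm out})(M_2+M_3).
$$

By (9), it is reversed exactly when

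$$
0<\frac{M_3-M_2}{M_3+M_2}<\beta_1(P_{\rm in}+P_{\rm out}).
$$

Take $w=4$, $P_{\rm in}=P_1=1$ and $W_1=3$, which corresponds to $x_q=x_d'\approx0.42$. The condition becomes $1<M_3/M_2<13/7$. For each such ratio, with undamped areas and a sufficiently weak tie, the voltage loop has exactly two NMP zeros for all $M_1,D_1>0$.

## 5. Conclusions

The zeros from field voltage to terminal voltage have been characterized for a lossless multi-machine model. Their absence from the right half-plane in the SMIB model does not carry over to grids with finite inertia. For one damped regulator in an undamped grid, the NMP zeros are counted by the reversed modes. In general, they are excluded for all inertia and damping constants only under a symmetry condition, which ordinary power transfers violate. When they are present, no excitation controller can hold the voltages constant and keep the linearized rotor motion bounded after an arbitrary disturbance.

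The practical size of the effect depends on the loading and on the model. At light loading, Theorem 4 keeps any NMP zeros close to the imaginary axis. Damper windings will shift the values in Section 4, and they have been treated only for slow modes. Line losses and loads away from the machine nodes are not covered. It also remains to extend Theorem 3 beyond Assumption 2, and to close the gap between Theorem 4 and Remark 4.

## Appendix A. Three-Machine Determinant

Let $C$ be a real $3\times3$ P-matrix with $C_{ik}C_{ki}>0$ for $i\ne k$. Suppose that the cycle products

$$
\Gamma_+=C_{12}C_{23}C_{31},\qquad \Gamma_-=C_{21}C_{32}C_{13}
$$

are different. They have the same sign. For $\{i,k,l\}=\{1,2,3\}$, define

$$
\Gamma=\operatorname{sgn}(\Gamma_+)\sqrt{\Gamma_+\Gamma_-},\quad
\Lambda=\Gamma_++\Gamma_--2\Gamma,\quad
\kappa_l=\frac{\Gamma}{C_{ik}C_{ki}},\quad
h_l=C_{ll}-\kappa_l .
$$

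The numbers $\Lambda$ and $\kappa_l$ are nonzero and have the sign of $\Gamma$. Moreover, $\kappa_i\kappa_k=C_{ik}C_{ki}$ and $\kappa_1\kappa_2\kappa_3=\Gamma$.

Put $y_l=h_l-\zeta_l$, so that $C-\operatorname{diag}\zeta$ has the diagonal entries $\kappa_l+y_l$. When the determinant is expanded, the terms linear in $y$ cancel, leaving

$$
\det(C-\operatorname{diag}\zeta)=y_1y_2y_3+\kappa_1y_2y_3+\kappa_2y_1y_3+\kappa_3y_1y_2+\Lambda.\tag{A.1}
$$

At least two of the $h_l$ are positive. Indeed, $h_i\le0$ and $h_k\le0$ would give $C_{ii}C_{kk}\le\kappa_i\kappa_k=C_{ik}C_{ki}$, which is impossible for a P-matrix.

## Appendix B. Proof of Theorem 2

The determinant (7) factors over the irreducible blocks, and each block is a P-matrix. We may therefore assume that $C$ is an irreducible P-matrix.

**Sufficiency.** If $\Pi C$ is symmetric, it is positive definite, because its principal minors are positive. So is $H=\Pi C^{-1}=\Pi(\Pi C)^{-1}\Pi$. For each zero $q$ there is an $x\ne0$ with $(Z(q)+C^{-1})x=0$, and hence

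$$
q^2\,x^{\mathsf H}\Pi Mx+q\,x^{\mathsf H}\Pi Dx+x^{\mathsf H}Hx=0.\tag{B.1}
$$

All three coefficients are positive, so $\operatorname{Re}q<0$.

**Necessity.** Suppose that $C$ is not symmetrizable. Let $f(z)=\det(I+\operatorname{diag}(z)C)$, and let $\mathcal Q$ be the open second quadrant. It suffices to find a root of $f$ in $\mathcal Q^n$. To see this, take $q=e^{j\varphi}$ with $\varphi<\pi/2$ so close to $\pi/2$ that $\varphi<\arg z_i<2\varphi$ for all $i$. Then $z_i=M_iq^2+D_iq$ with $M_i,D_i>0$. Thus $q$ is an NMP zero, and an NMP zero persists for nearby parameters.

The construction of the root combines Kolmogorov's cycle criterion (Kelly, 1979) with an idea from the theory of multi-affine stable polynomials, that of fixing all but two variables at real values (Brändén, 2007).

*Step 1: Removing zero entries.* For a small real diagonal matrix $Z_0=\operatorname{diag}(z^0)$, let

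$$
\hat C=C(I+Z_0C)^{-1}=C-CZ_0C+CZ_0CZ_0C-\cdots .
$$

Given $i\ne k$, take a shortest path $i,l_1,\dots,l_m,k$ in the graph of $C$. No other ordering of its intermediate nodes gives a path, since $l_r$ is at distance $r$ from $i$. The coefficient of $z^0_{l_1}\cdots z^0_{l_m}$ in $\hat C_{ik}$ is therefore nonzero.

We can thus choose a small negative $z^0$ for which $\hat C$ is a P-matrix without zero entries. It is not symmetrizable, because $\hat C^{-1}=C^{-1}+Z_0$. Furthermore,

$$
f(z^0+z)=f(z^0)\det\big(I+\operatorname{diag}(z)\hat C\big),\qquad z^0+\mathcal Q^n\subset\mathcal Q^n .
$$

So we may assume that $C$ has no zero entries.

*Step 2: Reduction to a pair or a triple.* Suppose that all products $C_{ik}C_{ki}$ were positive and that every triple had equal cycle products. Then $\Pi_{ii}=C_{1i}/C_{i1}$ would symmetrize $C$. Hence either some pair has $C_{ik}C_{ki}<0$, or some triple is as in Appendix A.

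Set $z_l=0$ outside this pair or triple, and $z_l=-1/\zeta_l$ inside it. Then $f$ vanishes exactly when the corresponding principal minor of $C-\operatorname{diag}\zeta$ does. Also, $z_l\in\mathcal Q$ when $\zeta_l$ is in the open first quadrant.

For a pair, numbered $1,2$, take $\zeta_l=C_{ll}+j\sqrt{-C_{12}C_{21}}$.

For a triple, numbered so that $h_1,h_3>0$, take

$$
\zeta_1=h_1+\frac{\Lambda}{\kappa_3\ell}\,e^{j3\pi/4},\qquad
\zeta_2=h_2+\ell e^{j\pi/4},\qquad \zeta_3=h_3 .
$$

Then (A.1) equals $\kappa_3y_1y_2+\Lambda=0$. Since $\Lambda/\kappa_3>0$, both $\zeta_1$ and $\zeta_2$ are in the open first quadrant for large $\ell$.

*Step 3: Perturbation.* In both cases we have a root of $f$ with $z_1\in\mathcal Q$ and the other coordinates in the closure of $\mathcal Q$. With those coordinates fixed, $f$ is affine in $z_1$ and not identically zero. The root $z_1$ therefore depends continuously on them. Moving them slightly into $\mathcal Q$ gives a root in $\mathcal Q^n$. ∎

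## Appendix C. Proof of Theorem 3

Let $\bar w_i=\sum_{l\in\mathcal N_i}w_{il}$. If $(L\vartheta)_i=0$, then $\vartheta_i=\sum_mw_{im}\vartheta_m/\bar w_i$, and (6) gives

$$
(K\vartheta)_i=\sum_{m\in\mathcal N_i\setminus\{0\}}\frac{w_{im}}{\bar w_i}\Big[1-\beta_i\sum_{l\in\mathcal N_i}w_{il}(t_{il}-t_{im})\Big]\vartheta_m.\tag{C.1}
$$

By Assumption 2, the coefficients are positive. Taking $\vartheta=Re_k>0$ with $k\ne i$ shows that $C_{ik}>0$. The diagonal of $C$ is positive by Lemma 1.

For distinct $i,k,l$, take $\vartheta=(L^{\{l\}})^{-1}e_k$, which is nonnegative by Lemma 1. The vector $p=L\vartheta$ is supported on $\{k,l\}$, with $p_k=1$ and $(Cp)_l=0$. Hence $p_l=-C_{lk}/C_{ll}$, and (C.1) gives

$$
C_{ik}-C_{il}C_{lk}/C_{ll}=(K\vartheta)_i\ge0.\tag{C.2}
$$

If $C$ is symmetrizable, (B.1) with $D=0$ shows that all zeros are imaginary.

Otherwise, as in Step 2 of Appendix B, some triple has different cycle products. Number it $1,2,3$. For $\{i,k,l\}=\{1,2,3\}$, (C.2) shows that $C_{ll}$ is at least as large as each of

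$$
C_{il}C_{lk}/C_{ik}\qquad\text{and}\qquad C_{kl}C_{li}/C_{ki}.
$$

These two numbers are different, and their geometric mean is $\kappa_l$. Thus all three $h_l$ are positive.

Choose $M_l=1/h_l$ on the triple. Substituting $\zeta_l=\mu h_l$ in (A.1), the eigenvalues $\mu$ of the corresponding block of $MC$ satisfy

$$
\Lambda u^3+(\kappa_1h_2h_3+\kappa_2h_1h_3+\kappa_3h_1h_2)\,u+h_1h_2h_3=0,\qquad u=\frac1{1-\mu}.
$$

This cubic has a positive derivative on the real line, so two of its roots are not real. The nonreal eigenvalues persist when the remaining machines are given sufficiently small positive inertias. They yield NMP zeros, which by continuity persist for nearby inertias and small damping. ∎
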